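# Exact risk of tuned linear estimators and the number of variance components needed for spatial adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear estimators of a regression function miss the minimax rate over Besov balls with $p<2$. This classical result does not cover a best linear unbiased predictor (BLUP) whose variance components are estimated from the data. We determine how much such tuning can gain. The setting is Gaussian regression on $[0,1]$, with a design generated by a continuous positive density, and a ball of $B^s_{p,p}$ with $0<p<2$ and $s>1/p$. For $\log n\ll b\ll n^{1/(2s+1)}$ we find the exact asymptotic constant, analogous to Pinsker's, of the smallest mean integrated squared error attainable by selecting one of $e^b$ arbitrary linear estimators. It follows that no BLUP with $o(n^{1/(2s+1)}/\log n)$ variance components attains the minimax rate, however these are estimated, and that no prior on them repairs this. For $1\le p<2$, a wavelet estimator with about $n^{1/(2s+1)}$ local smoothing parameters does attain it.

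*AMS subject classifications:* 62G08; 62C20; 62J07

*Keywords:* Wavelets; Besov spaces; BLUP estimators; Variance components; Spatial adaptivity; Pinsker's constant

## 1. Introduction and problem statement

We study the regression model
$$Y_i=f(t_i)+\sigma\xi_i,\qquad \int_0^{t_i}h(t)\,dt=\frac in,\qquad i=1,\dots,n. \tag{1}$$
The $\xi_i$ are independent standard normal variables, $\sigma>0$ is known, and $h$ is a continuous positive probability density on $[0,1]$. The loss is the squared $L_2[0,1]$ norm. The function $f$ belongs to a ball $\mathscr F$ of the Besov space $B^s_{p,p}$, where throughout
$$0<p<2,\qquad s>1/p,\qquad \alpha=s+\tfrac12-\tfrac1p>\tfrac12 .$$
Such a ball contains functions whose smoothness varies from place to place. The minimax rate over it is $n^{-2s/(2s+1)}$, whereas linear estimators only reach $n^{-2\alpha/(2\alpha+1)}$ (see [7,8]). Agapiou and Wang [1] showed, in the white noise model, that Gaussian priors are subject to the same limitation.

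Angelini, De Canditiis and Leblanc [2] identified a wavelet regularization estimator with the BLUP in a mixed effect model, and selected its single smoothing parameter by generalized cross-validation. They compared it with the spline of Ruppert and Carroll [16], whose penalty varies in space through a few additional parameters. They recommended the latter, or local polynomials, for heterogeneous smooth functions.

Neither of these two estimators is linear once its parameters have been selected, so the classical lower bound applies to neither. Nor can it extend to all tuned estimators, since soft thresholding is itself a linear shrinkage rule with one estimated parameter per coefficient. This raises the question of how many parameters are needed, and of what can be achieved with fewer.

We first measure the amount of tuning by the logarithm $b$ of the number of linear estimators among which one may choose. For $\log n\ll b\ll n^{1/(2s+1)}$ we prove that the best possible maximal risk is $(1+o(1))\rho(n,b)$, where $\rho$ is given by the variational formula (6) and
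$$\rho(n,b)\asymp n^{-\frac{2\alpha}{2\alpha+1}}\;b^{-\frac{2/p-1}{2\alpha+1}} . \tag{2}$$
The right-hand side is the linear rate at $b=1$ and the minimax rate at $b=n^{1/(2s+1)}$. The lower bound holds for arbitrary linear maps, even when the choice is made by an oracle who knows both $f$ and the noise. The upper bound is attained by wavelet shrinkage rules and Mallows' $C_p$.

We then turn to continuous parameters. When $k\log n=o(n^{1/(2s+1)})$, a mixed model with $k$ variance components and arbitrary continuous covariance kernels cannot improve on the order $\rho(n,k\log n)$. This applies to restricted maximum likelihood, to cross-validation and to the contraction of hierarchical Gaussian posteriors. Conversely, for $p\ge1$, the fast estimator of [2] with $k$ local smoothing parameters attains the order $\rho(n,k)$. We show that this order is optimal among wavelet shrinkage rules with $k$ variance components.

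Several earlier lines of work are close to ours. Pinsker [14] found the exact linear minimax risk over ellipsoids. Zhu and Lafferty [21] extended his theorem to estimates that must themselves be stored in a given number of bits; here only the choice of the estimator is restricted. Approximation by a limited collection of subspaces was studied without noise by Temlyakov [17], and Birgé and Massart [4] built collections that are large enough for the minimax rate. Local smoothing parameters are analysed in [13,19], and the cost of selection among linear smoothers in [3,5,10]. Our upper bound uses Shannon's random coding argument, in a form related to the covering of point patterns in [11]. The passage to continuous parameters uses Warren's counting method [20]. To our knowledge, neither the constant in (6) nor the lower bounds for estimated variance components were known.

Section 2 collects the facts on wavelets that we need. Section 3 gives the exact risk. Section 4 treats mixed models and hierarchical priors, and Section 5 the estimator with local parameters. All proofs are in Appendix A.

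## 2. Wavelets and Besov spaces

### 2.1. The basis and the ball

Let $(\psi_\nu)$ be an orthonormal basis of $L_2[0,1]$ of compactly supported Lipschitz wavelets, as constructed in [6]. We write $|\nu|$ for the level of $\psi_\nu$. Each level $j\ge J\ge1$ has $2^j$ elements, and the $2^J$ scaling functions are assigned to level $J-1$. At level $j$ the supports have length at most $C2^{-j}$, are regularly spread and have bounded overlap. Moreover $|\psi_\nu|\le C2^{j/2}$ and $|\psi_\nu'|\le C2^{3j/2}$. We set
$$\mathscr F=\Big\{f=\sum_\nu\beta_\nu\psi_\nu:\ \sum_\nu 2^{|\nu|p\alpha}|\beta_\nu|^p\le1\Big\}.$$
For sufficiently regular wavelets this is the unit ball of $B^s_{p,p}$ in an equivalent (quasi-)norm. Other radii are obtained by rescaling $\sigma$. Let $h_\nu$ be the value of $h$ at some point of the support of $\psi_\nu$, and put
$$\varepsilon^2=\frac{\sigma^2}{n}\int_0^1\frac{dt}{h(t)} .$$
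The symbol $\|\cdot\|$ denotes the $L_2$, Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $c,C>0$ do not depend on $n$, $b$, $k$, $f$ or the estimators.

### 2.2. Empirical coefficients

Put $t_0=0$ and $\Delta_i=(t_{i-1},t_i]$. Let $\bar f$ and $\bar Y$ be the step functions equal to $f(t_i)$ and $Y_i$ on $\Delta_i$. Let $J_n$ be the largest integer with $2^{J_n}\le n/\log n$. The empirical coefficients are $y_\nu=\int\bar Y\psi_\nu$ for $|\nu|\le J_n$, and $\Gamma$ is their covariance matrix.

**Lemma 2.1.**

(i) *Uniformly over $\mathscr F$, we have $\sup|f|\le C$, $\|f-\bar f\|^2=o(1/n)$ and $\sum_{|\nu|>J_n}\beta_\nu^2=o(1/n)$.*

(ii) *We have $\|\Gamma\|\le C/n$ and, uniformly in $\nu$, $\Gamma_{\nu\nu}=(1+o(1))\sigma^2n^{-1}\int\psi_\nu^2/h$. For large $n$, the block of $\Gamma$ belonging to any one level has all its eigenvalues above $c/n$.*

(iii) *Let $\mathscr V$ be spanned by a bounded number of levels, all tending to infinity and at most $J_n$. Then $n^{-1}\sum_if(t_i)^2=(1+o(1))\sum_\nu h_\nu\beta_\nu^2$ uniformly over $f\in\mathscr V$.*

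### 2.3. Diagonal rules

A *diagonal rule* is an estimator $\sum_{|\nu|\le J_n}w_\nu y_\nu\psi_\nu$ with fixed weights $w_\nu\in[0,1]$. The weight $w_\nu=\tau_\nu/(1+\tau_\nu)$ gives the BLUP of a centered random effect $\beta_\nu$ from one noisy observation of it, when $\tau_\nu$ is the ratio of the two variances. Given finitely many weight vectors, the $C_p$ criterion selects a minimizer $\hat w$ of
$$\sum_\nu\{(1-w_\nu)^2y_\nu^2+2w_\nu\Gamma_{\nu\nu}\}. \tag{3}$$
We use the following standard oracle inequality (compare [5,10]). Products such as $wy$ are coordinatewise.

**Lemma 2.2.** *Let $y\sim N(\beta,\Gamma)$ with $\|\Gamma\|\le\gamma$, and put $R_w=\sum_\nu\{(1-w_\nu)^2\beta_\nu^2+w_\nu^2\Gamma_{\nu\nu}\}$. For all sufficiently small $\eta>0$,*
$$\mathbb E\|\hat wy-\beta\|^2\le(1+C\eta)\min_wR_w+\frac{C\gamma}{\eta}\log\Big(e+\sum_we^{-\eta^2R_w/\gamma}\Big),$$
*where $C$ is an absolute constant.*

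## 3. Selection among linear estimators

**Definition 3.1.** A *library of complexity $b$* is a set $\mathscr A$ of at most $e^b$ linear maps from $\mathbb R^n$ to $L_2[0,1]$. We put
$$\mathscr R(n,b)=\inf_{\mathscr A}\ \inf_{\hat A}\ \sup_{f\in\mathscr F}\mathbb E\|\hat AY-f\|^2,$$
where $\hat A$ ranges over all $\mathscr A$-valued statistics.

For a probability measure $Q$ on $[0,1]$ define
$$V(Q)=\int w^2\,dQ(w),\qquad \Lambda_Q(x)=-\log\int e^{-(1-w)^2x^2}\,dQ(w). \tag{4}$$
For $z\ge0$ let
$$G(z)=\min\{V(Q):\ \Lambda_Q(x)\le zx^p\ \text{ for all }x>0\}. \tag{5}$$
This is a linear program in $Q$, and the minimum is attained by compactness. The function $G$ is nonincreasing. It is positive, because the point mass $\delta_0$ is never feasible.

The measure $\pi\delta_1+(1-\pi)\delta_0$ satisfies $\Lambda_Q(x)\le\min\{x^2,\log(1/\pi)\}$. Hence $G(z)\le\exp(-z^{2/(2-p)})$, and the following quantity is finite:
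$$\rho(n,b)=\inf_{K>0}\Big\{c_pK^{2/p}b^{1-2/p}+\varepsilon^2\sum_{j\in\mathbb Z}2^jG(K2^{jp\alpha})\Big\},\qquad c_p=\frac p2\Big(1-\frac p2\Big)^{2/p-1}. \tag{6}$$
Its order of magnitude is (2), as shown at the start of Section A.2.

**Theorem 3.1.** *Let $b=b_n\to\infty$ with $b=o(n^{1/(2s+1)})$.*

(i) *For any libraries $\mathscr A_n$ of complexity $b$ and any $\eta>0$, there are $f_n\in\mathscr F$ such that*
$$P_{f_n}\Big(\min_{A\in\mathscr A_n}\|AY-f_n\|^2>(1-\eta)\rho(n,b)\Big)\to1 .$$

(ii) *If also $b/\log n\to\infty$, there are libraries of diagonal rules, of complexity $b$, for which the $C_p$ choice has maximal risk at most $(1+o(1))\rho(n,b)$ over $\mathscr F$.*

*Under the conditions of* (ii), *therefore, $\mathscr R(n,b)=(1+o(1))\rho(n,b)$.*

The proof occupies Section A.2.

**Remark 3.1.** If we put $p=2$ in (5), the constraint becomes $\int(1-w)^2dQ\le z$. Then $G(z)=(1-\sqrt z)_+^2$, the parameter $b$ disappears, and (6) is Pinsker's formula. For $p<2$ the only feasible point mass is $\delta_1$. Accordingly, the libraries in (ii) use unequal weights within a level. They are drawn at random from the solutions of (5).

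## 4. Mixed model approach

**Definition 4.1.** Fix $d\ge1$. A family $(A_\theta)_{\theta\in\Theta}$ of linear maps from $\mathbb R^n$ to $L_2[0,1]$ is a *regular family with $k$ parameters* if one of the following holds.

(a) $\Theta\subset\mathbb R^k$ and $A_\theta=P(\theta)/q(\theta)$. Here $P$ and $q$ are polynomials of degree at most $n^d$, the coefficients of $P$ are linear maps, and $q$ is real and has no zero in $\Theta$.

(b) $\Theta\subset[0,1]^k$ and $\|A_\theta-A_{\theta'}\|\le n^d\max_l|\theta_l-\theta'_l|$.

The main example is the mixed model
$$f=\sum_m\gamma_m\varphi_m+z_1+\dots+z_k .$$
The $\gamma_m$ are fixed effects, and the $z_l$ are independent centered processes with covariances $\theta_lK_l$, where $\theta_l\ge0$. The continuous kernels $K_l$ and functions $\varphi_m$ are arbitrary and may depend on $n$. We only require $X=(\varphi_m(t_i))$ to have full column rank.

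Put $\Sigma_l=(K_l(t_i,t_{i'}))$ and let $\theta_0>0$ be the working noise variance. The BLUP is $\sum_m\hat\gamma_m\varphi_m+\sum_{l,i}\theta_l\hat a_iK_l(\cdot,t_i)$, where
$$\begin{pmatrix}\theta_0I+\sum_l\theta_l\Sigma_l&X\\X^T&0\end{pmatrix}\begin{pmatrix}\hat a\\\hat\gamma\end{pmatrix}=\begin{pmatrix}Y\\0\end{pmatrix}.$$
By Cramer's rule it satisfies (a), with $k+1$ parameters and degree at most $2n+1$. In the same way, (a) covers least squares with $k$ quadratic penalties in a basis of polynomial size, whenever the solution is unique.

**Theorem 4.1.** *Let $k=k_n\ge1$ satisfy $k\log n=o(n^{1/(2s+1)})$, and put $b=(d+7)k\log n$. For any regular families with $k$ parameters and any $\eta>0$, there are $f_n\in\mathscr F$ such that*
$$P_{f_n}\Big(\inf_{\theta\in\Theta}\|A_\theta Y-f_n\|^2>(1-\eta)\rho(n,b)\Big)\to1 .$$

The infimum is inside the probability, so the bound holds for every method of estimating $\theta$. It also holds when $\theta$ is given a prior.

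**Corollary 4.1.** *Consider a hierarchical prior with an arbitrary law for $\theta$. Suppose that the posterior of $f$ given $\theta$ is Gaussian with mean $A_\theta Y$, for a family as in Theorem 4.1. With the same $f_n$, the posterior $\Pi(\cdot\mid Y)$ satisfies*
$$P_{f_n}\Big(\Pi\big(\|f-f_n\|^2\le(1-\eta)\rho(n,b)\mid Y\big)\le\tfrac12\Big)\to1 .$$

Both results are proved in Section A.3.

**Remark 4.1.** The logarithm cannot be removed for general regular families. By Lagrange interpolation on $\{1,\dots,n\}^k$, any $n^k$ linear maps belong to a polynomial family with $k$ parameters and degree at most $kn$. For $d\ge2$ and $k\to\infty$, Theorem 3.1(ii) then shows that the order $\rho(n,k\log n)$ is attained.

## 5. Wavelet estimator with local smoothing parameters

Let $k\ge2^J$ be a power of two. Split each level $j\ge\log_2k$ into $k$ consecutive groups of equal size. Let the $g$th *region* be the union over these levels of their $g$th groups. Fix a penalty order $s_0$ and set
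$$w_\nu=1\quad\text{if }|\nu|<\log_2k,\qquad\qquad w_\nu=\frac1{1+\lambda_g2^{2s_0|\nu|}}\quad\text{in region }g. \tag{7}$$
These are the weights of the fast estimator of [2], with one variance component $1/\lambda_g$ for each region.

We select each $\lambda_g$ in $\{2^{-2s_0m}:\log_2k\le m\le J_n\}$ by minimizing (3), and call the result $\tilde f_k$. The criterion separates over regions, so the search takes $O(n)$ operations once the $y_\nu$ and $\Gamma_{\nu\nu}$ are available. For given $k$ and $s_0$, it uses neither $s$ nor $p$.

**Theorem 5.1.** *Let $1\le p<2$, $s_0\ge\alpha/2$ and $k\le n^{1/(2s+1)}$. For large $n$,*
$$\sup_{f\in\mathscr F}\mathbb E\|\tilde f_k-f\|^2\le C\rho(n,k).$$

No other way of assigning $k$ variance components to the wavelet coefficients gives a better order.

**Theorem 5.2.** *Let $\hat f_\theta$, $\theta\in\Theta\subset\mathbb R^k$, be diagonal rules. Suppose that each weight is either identically one, or equal to $\tau_\nu(\theta)/(1+\tau_\nu(\theta))$ with $\tau_\nu$ linear in $\theta$ and nonnegative on $\Theta$. There are $c,c_0>0$ such that, for large $n$ and $1\le k\le c_0n^{1/(2s+1)}$, some $f\in\mathscr F$ satisfies*
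$$P_f\Big(\inf_\theta\|\hat f_\theta-f\|^2\ge c\rho(n,k)\Big)\ge\tfrac12 .$$

See Section A.4 for the proofs.

By (2), the ratio of $\rho(n,b)$ to the minimax rate is of order $(n^{1/(2s+1)}/b)^{(2/p-1)/(2\alpha+1)}$. Thus, for $1\le p<2$, a number of variance components of order $n^{1/(2s+1)}$ is sufficient for the minimax rate. It is also necessary for the rules of Theorem 5.2, and necessary up to a factor $\log n$ for all mixed models of Section 4.

## 6. Conclusions

Estimating the parameters of a linear smoother improves its worst-case risk by an amount that depends on the complexity of the choice, and Theorem 3.1 gives this amount exactly. A bounded number of variance components improves the linear rate by at most a power of $\log n$. Full spatial adaptivity requires, up to a logarithm, as many components as an optimal estimator has degrees of freedom. In between, for $p\ge1$, a piecewise constant penalty is nearly the best use of a given number of components.

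Two points remain open. For arbitrary kernels $K_l$, our bounds leave the gap between $\rho(n,k\log n)$ and $\rho(n,k)$. Also, the libraries that attain the exact constant depend on $(s,p)$ and come from an existence argument; the computable estimator of Section 5 is only shown to attain the order.

## Appendix A

### A.1. Proofs of the results in Section 2

**Proof of Lemma 2.1.** We have $|\Delta_i|=(1+o(1))/(nh(t))$ uniformly in $i$ and $t\in\Delta_i$. Let $g$ be a combination of wavelets of one level $j$, and let $Eg$ be the step function of its averages over the cells $\Delta_i$. Since $\|g'\|\le C2^j\|g\|$,
$$\|g-\bar g\|+\|g-Eg\|\le C2^jn^{-1}\|g\|. \tag{A.1}$$
If $2^j>n$, each support contains a bounded number of design points, so that $\|\bar g\|^2\le C2^jn^{-1}\|g\|^2$.

The level $j$ component of any $f\in\mathscr F$ has $L_2$ norm at most $2^{-j\alpha}$ and supremum at most $C2^{j(1/2-\alpha)}$. Summing over $j$ gives $\sup|f|\le C$ and $\|f-\bar f\|\le C(n^{-\alpha}+n^{-1}\log n)$. The tail sum is at most $C(n/\log n)^{-2\alpha}$. Since $\alpha>1/2$, this proves (i).

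For any $g\in L_2$,
$$\operatorname{Var}\int\bar Yg=\sigma^2\sum_i|\Delta_i|\int_{\Delta_i}(Eg)^2 .$$
Together with (A.1), this gives (ii).

For (iii), note that $n^{-1}\sum_if(t_i)^2=\int\bar f^2h$ and that $\|f-\bar f\|=o(\|f\|)$ on $\mathscr V$. By bounded overlap and the uniform continuity of $h$, we also have $\|\sqrt hf-\sum_\nu\sqrt{h_\nu}\beta_\nu\psi_\nu\|=o(\|f\|)$. $\square$

**Proof of Lemma 2.2.** Put $\zeta=y-\beta$ and $W=\operatorname{diag}(w)$, and denote (3) by $C_w$. Then
$$\|Wy-\beta\|^2-R_w=-2\zeta^TW(I-W)\beta+\{\zeta^TW^2\zeta-\operatorname{tr}W^2\Gamma\},$$
$$C_w-\|\zeta\|^2-\|Wy-\beta\|^2=2\zeta^T(I-W)\beta-2\{\zeta^TW\zeta-\operatorname{tr}W\Gamma\}.$$
The linear forms in $\zeta$ have variance at most $\gamma R_w$. For $m=1,2$, the matrix $\Gamma^{1/2}W^m\Gamma^{1/2}$ has norm at most $\gamma$ and squared Frobenius norm at most $\gamma R_w$. By the Gaussian and chi-square tail bounds [12, Lemma 1], both right-hand sides are at most $C(\sqrt{\gamma R_wx}+\gamma x)$ in modulus, outside an event of probability $Ce^{-x}$.

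Let $Z=\sum_we^{-\eta^2R_w/\gamma}$. Apply this bound to each $w$, with $x$ replaced by $x+\log(1+Z)+\eta^2R_w/\gamma$. With probability at least $1-Ce^{-x}$, both $\|Wy-\beta\|^2$ and $C_w-\|\zeta\|^2$ are then within
$$C\eta R_w+C\eta^{-1}\gamma\{x+\log(1+Z)\}$$
of $R_w$, for all $w$. Compare $\hat w$ with a minimizer of $R_w$ and integrate over $x$. $\square$

### A.2. Proofs of the results in Section 3

**Normalization.** For $1\le b\le n^{1/(2s+1)}$ put
$$N=(nb^{1-2/p})^{1/(2\alpha+1)},\quad j_0=\lfloor\log_2N\rfloor,\quad u=b^{1-2/p}2^{-2j_0\alpha},\quad \omega_n=\varepsilon^22^{j_0}/u .$$
Then $u\asymp N/n$, the numbers $\omega_n$ stay in a compact subset of $(0,\infty)$, and $n^{1/(2s+1)}\le N\le\sqrt n$. Moreover
$$b/N=\big(b/n^{1/(2s+1)}\big)^{(2s+1)/(2\alpha+1)},\qquad (u/b)^{p/2}=b^{-1}2^{-j_0p\alpha}. \tag{A.2}$$
Writing $j=j_0+\ell$ and rescaling $K$ in (6), we get $\rho(n,b)=u\Phi(\omega_n)$, where
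$$\Phi(\omega)=\inf_{K>0}\Big\{c_pK^{2/p}+\omega\sum_{\ell\in\mathbb Z}2^\ell G(K2^{\ell p\alpha})\Big\}.$$
The function $\Phi$ is finite and concave, hence continuous, and it is at least $\min\{c_p,\omega G(1)\}>0$. This proves (2). We shall also use the elementary identity
$$\sup_{a>0}\,(Ka^{1-p/2}-va)=c_pK^{2/p}v^{1-2/p},\qquad K,v>0. \tag{A.3}$$

In the rest of this section and in Section A.3, $b\to\infty$ and $b/N\to0$. The assertions to be proved are limit statements, so we may pass to subsequences and assume that $\omega_n\to\omega$.

The first step is to put $\Phi$ in dual form.

**Lemma A.1.** *Let $r_1<\Phi(\omega)$. There are an integer $\ell_0$, a number $a>0$ and finitely many triples $(\ell_i,x_i,m_i)$, with $|\ell_i|\le\ell_0$ and $x_i,m_i>0$, such that*
$$\sum_i2^{\ell_ip\alpha}m_ix_i^p\le a^{1-p/2} \tag{A.4}$$
*and, for all probability measures $Q_\ell$ on $[0,1]$,*
$$\omega\sum_{|\ell|\le\ell_0}2^\ell V(Q_\ell)+\sum_im_i\Lambda_{Q_{\ell_i}}(x_i)-a\ge r_1 . \tag{A.5}$$

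**Proof.** For each choice satisfying (A.4), the left side of (A.5) is a continuous convex function of $Q=(Q_\ell)_{\ell\in\mathbb Z}$. Its domain is compact in the product of the weak topologies. Since $a^{1-p/2}$ is concave, a convex combination of two of these functions is dominated by a third one. Fan's minimax theorem [9] therefore allows us to exchange the minimum over $Q$ with the supremum over the choices.

Fix $Q$ and put $K=\sup_{\ell,x}2^{-\ell p\alpha}x^{-p}\Lambda_{Q_\ell}(x)$. By (A.3), the supremum over the choices equals
$$\omega\sum_{\ell\in\mathbb Z}2^\ell V(Q_\ell)+c_pK^{2/p}.$$
This is infinite if $K=0$ or $K=\infty$. Otherwise it is at least $\Phi(\omega)$, because $V(Q_\ell)\ge G(K2^{\ell p\alpha})$. $\square$

The next result is the core of the lower bounds. It shows that, under a suitable sparse prior, any one linear map succeeds with probability much smaller than $e^{-b}$.

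Let $\mathscr V$ be the span of finitely many wavelets, identified with the space of their coefficients. For $L\ge1$, a linear map $A:\mathbb R^n\to\mathscr V$ and $f\in\mathscr V$ with coefficients $\beta$, define the *damped loss*
$$\mathscr L_A=\|D(AY/\sqrt n-\beta)\|^2,\qquad D=(I+AA^T/L^2)^{-1/2}. \tag{A.6}$$
Any linear estimator, projected on $\mathscr V$, has the form $AY/\sqrt n$. Since $D$ is a contraction, its loss is at least $\mathscr L_A$.

**Proposition A.1.** *Let $0<r<\Phi(\omega)$. There are $L\ge1$, $c>0$, spaces $\mathscr V$ of dimension at most $n$, and priors on $\mathscr F\cap\mathscr V$, such that for large $n$ and every $A$,*
$$P(\mathscr L_A\le ru)\le e^{-(1+c)b}.$$
*The probability refers to the joint law of $f$ and $Y$.*

**Proof.** *Step 1: the prior.* Apply Lemma A.1 with some $r_1\in(r,\Phi(\omega))$. Let $\mathscr V$ be spanned by the levels $j_0+\ell$ with $|\ell|\le\ell_0$, and put $\mu=b/(au)$.

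For each $i$ we create $\lfloor m_ib/a\rfloor$ spikes of height $x_i$. Each is placed independently at an index $\nu$ of level $j_0+\ell_i$, chosen with probability proportional to $1/h_\nu$. Enumerate all the spikes, in a fixed order, as vectors $g_1,\dots,g_m$. Here $m\le Cb$, and each $g_q$ is a multiple of a unit vector $e_\nu$.

Discard any spike whose index has occurred earlier, and let $\sqrt\mu\,\beta$ be the sum of the others. By (A.2) and (A.4),
$$\sum_\nu2^{|\nu|p\alpha}|\beta_\nu|^p\le a^{p/2-1}\sum_i2^{\ell_ip\alpha}m_ix_i^p\le1 .$$
Thus $f\in\mathscr F$. Also $\mu\|\beta\|^2\le Cb$.

*Step 2: the noise.* Let $S\beta=n^{-1/2}(f(t_i))_i$, $T=DA$ and $B=TS-D$. Then $\|T\|\le L$, and $\|B\|\le CL$ by Lemma 2.1(iii). We have $\mathscr L_A=\|B\beta+\sigma n^{-1/2}T\xi\|^2$.

Put $\tau=2\mu\sigma^2/n$, which is $O(b/N)=o(1)$. A Gaussian integration gives
$$\mathbb E(e^{-\mu\mathscr L_A}\mid\beta)=\det(I+\tau TT^T)^{-1/2}\exp\{-\mu\beta^TB^T(I+\tau TT^T)^{-1}B\beta\}.$$
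Since $\tau L^2\to0$ and $\mu\|B\beta\|^2\le CL^2b$, it follows that
$$\mathbb E(e^{-\mu\mathscr L_A}\mid\beta)\le\exp\Big\{-(1-o(1))\frac{\mu\sigma^2}n\|T\|_F^2-\mu\|B\beta\|^2+o(b)\Big\}. \tag{A.7}$$
Here and below, all remainder terms are uniform in $A$.

*Step 3: the spikes hardly interact.* Fix $\eta\in(0,1)$ and put $z_0=0$. Call the $q$th spike *bad* if its index has occurred earlier or if $|\langle Bg_q,Bz_{q-1}\rangle|>\eta$. Put $z_q=z_{q-1}$ if it is bad, and $z_q=z_{q-1}+g_q$ otherwise. Then $\|z_q\|^2\le Cb$.

Each index is drawn with probability at most $C/N$. Given the earlier spikes, the probability of a repetition is therefore at most $Cb/N$, and
$$\mathbb E\big(\langle Bg_q,Bz_{q-1}\rangle^2\mid g_1,\dots,g_{q-1}\big)\le\frac CN\|B^TBz_{q-1}\|^2\le\frac{CL^4b}N .$$
Hence the conditional probability of being bad is at most some $\delta_n\to0$. Let $\mathscr E$ be the event that at most $\eta b$ spikes are bad. For large $n$,
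$$P(\mathscr E^c)\le2^m\delta_n^{\eta b}\le e^{-3b}.$$

On $\mathscr E$, expanding $\|Bz_q\|^2$ recursively gives $\|Bz_m\|^2\ge\sum_q\|Bg_q\|^2-CL^2\eta b$. The vector $\sqrt\mu\,\beta-z_m$ is a sum of at most $\eta b$ spikes at distinct indices, so its squared norm is at most $C\eta b$. Consequently
$$\mu\|B\beta\|^2\ge\sum_{q=1}^m\|Bg_q\|^2-CL^2\sqrt\eta\,b\qquad\text{on }\mathscr E. \tag{A.8}$$

*Step 4: comparison with a diagonal rule.* Define
$$w_\nu=\min\{1,\ \|(I-D)e_\nu\|+\|TSe_\nu\|\}.$$
By the triangle inequality, $\|Be_\nu\|\ge1-w_\nu$. Let $Q_\ell$ be the law of $w_\nu$ when $\nu$ is drawn from level $j_0+\ell$ as in Step 1. The spikes are independent and $\Lambda_Q(x)\le x^2$, so
$$\mathbb E\exp\Big\{-\sum_q\|Bg_q\|^2\Big\}\le\exp\Big\{-\frac ba\sum_im_i\Lambda_{Q_{\ell_i}}(x_i)+C\Big\}. \tag{A.9}$$

Next, $(I-D)^2\le I-D^2=TT^T/L^2$ as quadratic forms, whence $\sum_\nu\|(I-D)e_\nu\|^2\le\|T\|_F^2/L^2$. Lemma 2.1(iii) says that $S\operatorname{diag}(h_\nu^{-1/2})$ has norm $1+o(1)$, whence $\sum_\nu\|TSe_\nu\|^2/h_\nu\le(1+o(1))\|T\|_F^2$. By Minkowski's inequality,
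$$\sum_\nu w_\nu^2/h_\nu\le(1+C/L+o(1))\|T\|_F^2 .$$
Finally, $\sigma^2n^{-1}\sum_{|\nu|=j_0+\ell}1/h_\nu=(1+o(1))\,\omega u2^\ell$. Thus
$$\frac{\mu\sigma^2}n\|T\|_F^2\ge(1-C/L-o(1))\,\frac ba\,\omega\sum_{|\ell|\le\ell_0}2^\ell V(Q_\ell). \tag{A.10}$$

*Step 5: conclusion.* By Markov's inequality, $P(\mathscr L_A\le ru,\ \mathscr E)\le e^{rb/a}\,\mathbb E(e^{-\mu\mathscr L_A}1_{\mathscr E})$. Combining (A.7)–(A.10) with (A.5), we obtain
$$\frac1b\log P(\mathscr L_A\le ru,\ \mathscr E)\le\frac{r-(1-C/L)(r_1+a)}a+CL^2\sqrt\eta+o(1).$$
The constants $C$ do not depend on $L$ or $\eta$. Take first $L$ large and then $\eta$ small. Since $r<r_1$, the right side is then eventually below a constant smaller than $-1$. Adding $P(\mathscr E^c)$ ends the proof. $\square$

**Proof of Theorem 3.1(i).** Take $r\in((1-\eta)\Phi(\omega),\Phi(\omega))$ with $r>0$. By Proposition A.1 and the union bound, the probability that some member of the library has loss at most $ru$ is at most $e^{-cb}$. The same bound holds conditionally on some $f_n$ in the support of the prior. $\square$

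**Proof of Theorem 3.1(ii).** *Step 1: a random rule.* Fix a small $\eta>0$ and an integer $\ell_0$ with $2^{-\ell_0}\le\eta$. Fix $K>0$ within $\eta$ of the infimum that defines $\Phi(\omega)$, and let $Q_\ell^*$ attain $G(K2^{\ell p\alpha})$. Put
$$Q_\ell=\delta_1\quad(\ell<-\ell_0),\qquad Q_\ell=(1-\pi_\ell)Q_\ell^*+\pi_\ell\delta_1\quad(\ell\ge-\ell_0),\qquad\pi_\ell=\eta4^{-\max(\ell,0)}.$$
Mixing with $\delta_1$ can only decrease $\Lambda$, so $\Lambda_{Q_\ell}(x)\le K2^{\ell p\alpha}x^p$ for all $\ell$ and $x$.

Draw independent weights $w_\nu\sim Q_{|\nu|-j_0}$ for $|\nu|\le J_n$. By Lemma 2.1(ii), the variance term $U=\sum_\nu w_\nu^2\Gamma_{\nu\nu}$ satisfies
$$\mathbb EU\le u\Big\{\omega\sum_\ell2^\ell G(K2^{\ell p\alpha})+C\eta+o(1)\Big\}, \tag{A.11}$$
with $C$ independent of $\eta$. Its summands lie in $[0,C/n]$. Bernstein's inequality therefore gives, for large $n$,
$$P(U>\mathbb EU+\eta u)\le e^{-c\eta^2N}\le e^{-b}.$$

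*Step 2: the probability of a small bias.* Fix $f\in\mathscr F$ and write $\beta=\sqrt{u/b}\,z$. By (A.2),
$$\sum_\nu2^{(|\nu|-j_0)p\alpha}|z_\nu|^p\le b .$$
Call an index $\nu$ with $j_0-\ell_0\le|\nu|\le J_n$ *large* if $z_\nu^2>M$. The probability that $w_\nu=1$ at all large indices is at least
$$\exp\Big\{-bM^{-p/2}\sup_{\ell\ge-\ell_0}2^{-\ell p\alpha}\log(1/\pi_\ell)\Big\}.$$
We fix $M$ so that this is at least $e^{-\eta b}$.

Let $H=\sum(1-w_\nu)^2z_\nu^2$, the sum being over the other indices with $|\nu|\le J_n$. It is independent of the weights at the large indices, and its summands lie in $[0,M]$. The function $\Lambda(\mu)=-\log\mathbb Ee^{-\mu H}$ is concave, vanishes at zero, and satisfies
$$\Lambda(\mu)=\sum\Lambda_{Q_{|\nu|-j_0}}(\sqrt\mu\,|z_\nu|)\le K\mu^{p/2}b .$$

Put $t=c_pK^{2/p}(1-3\eta)^{1-2/p}$. By (A.3), $K\mu^{p/2}-\mu t\le1-3\eta$ for all $\mu\ge0$. Let $\mu$ be the smallest nonnegative number with $\Lambda'(\mu)\le tb$. It exists because $\Lambda'(\mu)\le\Lambda(\mu)/\mu\to0$ as $\mu\to\infty$.

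If $\mu>0$, then $\Lambda'(\mu)=tb$ and $\mu tb\le\Lambda(\mu)\le K\mu^{p/2}b$. In all cases, therefore,
$$\mu\le(K/t)^{2/(2-p)},\qquad\Lambda(\mu)-\mu\Lambda'(\mu)\le(1-3\eta)b .$$

Consider the tilted law with density $e^{-\mu H+\Lambda(\mu)}$. Under it the weights remain independent, and $H$ has mean $\Lambda'(\mu)\le tb$ and variance at most $Mtb$. The event $|H-\Lambda'(\mu)|\le\sqrt{2Mtb}$ thus has tilted probability at least $1/2$. Returning to the original law,
$$P\big(H\le tb+\sqrt{2Mtb}\big)\ge\tfrac12\exp\{-(1-3\eta)b-O(\sqrt b)\}.$$

Combine this with the bound for the large indices and with Step 1. For large $n$, uniformly in $f\in\mathscr F$, we obtain
$$P\Big(\sum_{|\nu|\le J_n}(1-w_\nu)^2\beta_\nu^2+U\le(\Phi(\omega)+C\eta)u\Big)\ge e^{-(1-\eta)b}, \tag{A.12}$$
again with $C$ independent of $\eta$.

*Step 3: the library.* The coefficient vectors of $\mathscr F$, truncated at level $J_n$, lie in a Euclidean unit ball of dimension at most $n$. Choose among them a $1/n$-net with at most $(3n)^n$ points. Draw $\lfloor e^b\rfloor$ independent weight vectors. The probability that, for some point of the net, none of them satisfies the inequality in (A.12) is at most
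$$(3n)^n\exp(-e^{\eta b}/2).$$
This tends to zero because $b/\log n\to\infty$. Hence there is a library that serves the whole net.

By Lemma 2.1(i), the vector $\mathbb Ey$ is within $o(n^{-1/2})$ of a point of the net. Apply Lemma 2.2 with $\gamma=C/n$, and use Lemma 2.1(i) once more to return to $f$. The maximal risk of the $C_p$ choice is at most
$$(\Phi(\omega)+C\eta+o(1))u+Cb/(\eta n).$$
The last term is $o(u)$, and $\eta$ is arbitrary. $\square$

### A.3. Proofs of the results in Section 4

**Proof of Theorem 4.1.** Take $r>0$ with $r\in((1-\eta)\Phi(\omega),\Phi(\omega))$, and use the prior of Proposition A.1. By Lemma 2.1(i), $\|Y\|^2/n+\|\beta\|^2\le C$ with probability tending to one. We work on this event.

In case (b), $\Theta$ has an $n^{-d-3}$-net of at most $e^b$ points for large $n$. Replacing $\theta$ by the nearest net point moves the estimator by $O(n^{-5/2})=o(\sqrt u)$. Proposition A.1 and the union bound give the result.

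In case (a), project the estimators on $\mathscr V$ and write them as $P(\theta)Y/(q(\theta)\sqrt n)$, where $P$ is now a polynomial matrix. The damped loss (A.6) is a quadratic form in the vector $(Y/\sqrt n,\beta)$, whose dimension is at most $2n$. Its matrix is
$$M(\theta)=[P,\,-qI]^T\,(q^2I+PP^T/L^2)^{-1}\,[P,\,-qI].$$
In the notation of Proposition A.1, this equals $[T,-D]^T[T,-D]$. So $\|M(\theta)\|\le L^2+1$, however large the norm of $A_\theta$ may be. The entries of $M(\theta)$ are ratios of polynomials of degree at most $Cn^{d+1}$, with a common denominator that is positive on $\Theta$.

Compare each entry with all the multiples of $n^{-3}$ in $[-L^2-2,L^2+2]$. The outcome is determined by the signs of at most $CL^2n^5$ polynomials in $\theta$. Now $m\ge k$ real polynomials of degree at most $\delta$ in $k$ variables have at most $(C\delta m/k)^k$ sign patterns in $\{-,0,+\}^m$ (see [15,20]). Hence $\Theta$ splits into at most
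$$(CL^2n^{d+6})^k\le e^b$$
classes, for large $n$.

Within a class, the entries of $M(\theta)$ vary by at most $n^{-3}$, so the damped losses vary by $O(n^{-2})=o(u)$. Apply Proposition A.1 to one member of each class, and conclude as for Theorem 3.1(i). $\square$

**Proof of Corollary 4.1.** Work on the event of Theorem 4.1 and fix $\theta$. The closed ball around $f_n$ of squared radius $(1-\eta)\rho(n,b)$ does not contain $A_\theta Y$. It is therefore disjoint from its reflection through $A_\theta Y$. The conditional posterior is symmetric about this point, so it gives the ball mass at most $1/2$. Integrate with respect to the posterior law of $\theta$. $\square$

### A.4. Proofs of the results in Section 5

We use $N$, $j_0$ and $u$ from Section A.2, with $b=k$. Thus $\rho(n,k)\asymp u\asymp N/n$.

**Proof of Theorem 5.1.** Let $L_g^p$ be the sum of $2^{|\nu|p\alpha}|\beta_\nu|^p$ over region $g$, so that $\sum_gL_g^p\le1$. For $\lambda_g=2^{-2s_0m}$, the condition $2s_0\ge\alpha$ gives $1-w_\nu\le2^{\alpha(|\nu|-m)}$. Since $p<2$, the bias term of the region satisfies
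$$\sum(1-w_\nu)^2\beta_\nu^2\le L_g^22^{-2m\alpha}.$$
Since $4s_0>1$, Lemma 2.1(ii) shows that its variance term is of exact order $2^m/(kn)$.

Apply Lemma 2.2 in each region, with a fixed $\eta$. The lower bound on the variance terms keeps the sum inside the logarithm bounded. Selection therefore costs a constant factor and an additive term $C/n$ per region. The unshrunk coarse coefficients cost at most $Ck/n$, and discretization costs $o(1/n)$ in total. Hence, for any admissible integers $m_g$,
$$\mathbb E\|\tilde f_k-f\|^2\le C\sum_{g=1}^k\Big(L_g^22^{-2m_g\alpha}+\frac{2^{m_g}}{kn}\Big)+\frac{Ck}n .$$

Put $v_g=\max\{1,kL_g^p\}$, so that $\sum_gv_g\le2k$. Take $m_g=\lceil\log_2(Nv_g)\rceil$. This is admissible for large $n$, because $k\le N$, $Nk\le n^{2/(2s+1)}$ and $s>1/2$.

The variance terms add up to at most $CN/n$. Since $p\ge1$ and $\alpha>1/2$, we have $2/p-2\alpha<1$. The bias terms therefore add up to at most
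$$N^{-2\alpha}k^{-2/p}\sum_gv_g^{2/p-2\alpha}\le2N^{-2\alpha}k^{1-2/p}=2N/n .\qquad\square$$

**Proof of Theorem 5.2.** Consider the $N_0=2^{j_0}$ indices of level $j_0$, and let $S_\theta$ be the set of those with $w_\nu>1/2$. Apart from a fixed set, $S_\theta=\{\nu:\tau_\nu(\theta)>1\}$. These sets thus have Vapnik–Chervonenkis dimension at most $k$. For such a class, the expected uniform deviation between an empirical measure of $m$ points and its mean is at most $C\sqrt{k/m}$ (see [18, Section 8.3]).

Draw $m=C_1k$ indices of level $j_0$ independently and uniformly. Let $\beta_\nu=2^{-j_0\alpha}m^{-1/p}$ at the indices drawn, and $\beta_\nu=0$ elsewhere. Then $f\in\mathscr F$. Choose the integer $C_1$ large, and then $c_0$ small. By (A.2), $m/N_0$ is as small as we wish. Each of the following events then has probability at least $0.9$.

1. Every $S_\theta$ with at most $N_0/4$ elements contains at most $m/2$ of the draws.
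2. At least $3m/4$ distinct indices are drawn.
3. The sum of $(y_\nu-\beta_\nu)^2$ over the indices drawn is at most $Cm/n$.
4. Fewer than $N_0/10$ indices of level $j_0$ have $|y_\nu|\le\delta/\sqrt n$, where $\delta>0$ is a small constant.

The third claim follows from Lemma 2.1 and Markov's inequality. For the fourth, Lemma 2.1(ii) bounds the conditional density of any $l$ of these coefficients by $(Cn)^{l/2}$. The complementary event thus has probability at most $2^{N_0}(C\delta)^{N_0/10}$.

Suppose that all four events occur, and fix $\theta$. If $|S_\theta|>N_0/4$, at least $N_0/10$ indices have $\beta_\nu=0$, $w_\nu>1/2$ and $|y_\nu|>\delta/\sqrt n$. The loss is then at least $\delta^2N_0/(40n)\ge cu$.

Otherwise, at least $m/4$ distinct drawn indices have $w_\nu\le1/2$, and
$$\|\hat f_\theta-f\|\ge\tfrac14\,2^{-j_0\alpha}m^{1/2-1/p}-C\sqrt{m/n}\ge c\sqrt u ,$$
provided that $c_0$ is small enough. The four events hold together with probability at least $0.6$. Conditioning on a suitable value of $f$ finishes the proof. $\square$

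## References

[1] S. Agapiou, S. Wang, Laplace priors and spatial inhomogeneity in Bayesian inverse problems, Bernoulli 30 (2024) 878–910.

[2] C. Angelini, D. De Canditiis, F. Leblanc, Wavelet regression estimation in nonparametric mixed effect models, J. Multivariate Anal. 85 (2003) 267–291.

[3] P.C. Bellec, D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517, 2019.

[4] L. Birgé, P. Massart, An adaptive compression algorithm in Besov spaces, Constr. Approx. 16 (2000) 1–36.

[5] L. Cavalier, G.K. Golubev, D. Picard, A.B. Tsybakov, Oracle inequalities for inverse problems, Ann. Statist. 30 (2002) 843–874.

[6] A. Cohen, I. Daubechies, P. Vial, Wavelets on the interval and fast wavelet transforms, Appl. Comput. Harmon. Anal. 1 (1993) 54–81.

[7] D.L. Donoho, I.M. Johnstone, Minimax estimation via wavelet shrinkage, Ann. Statist. 26 (1998) 879–921.

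[8] D.L. Donoho, R.C. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications, Ann. Statist. 18 (1990) 1416–1437.

[9] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) 42–47.

[10] A. Kneip, Ordered linear smoothers, Ann. Statist. 22 (1994) 835–866.

[11] A. Lapidoth, A. Malär, L. Wang, Covering point patterns, IEEE Trans. Inform. Theory 61 (2015) 4521–4533.

[12] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

[13] O.V. Lepski, E. Mammen, V.G. Spokoiny, Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors, Ann. Statist. 25 (1997) 929–947.

[14] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems Inform. Transmission 16 (1980) 120–133.

[15] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I 316 (1993) 573–577.

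[16] D. Ruppert, R.J. Carroll, Spatially-adaptive penalties for spline fitting, Aust. N. Z. J. Stat. 42 (2000) 205–223.

[17] V.N. Temlyakov, Nonlinear Kolmogorov widths, Math. Notes 63 (1998) 785–795.

[18] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[19] X. Wang, P. Du, J. Shen, Smoothing splines with varying smoothing parameter, Biometrika 100 (2013) 955–970.

[20] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

[21] Y. Zhu, J. Lafferty, Quantized minimax estimation over Sobolev ellipsoids, Inf. Inference 7 (2018) 31–82.
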